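\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,text={16.5cm,25.2cm},centering]{geometry}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\WLD}{\mathrm{WLD}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\QEDB}{\hfill$\square$}

\begin{document}

\begin{center}
\Large\bf Weighted lens depth with large powers: Cluster trees, identifiability and Bayes optimal classification
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The weighted lens depth $\WLD_p$ was designed to follow non-convex shapes in the data, and so to improve the depth-depth classifier. The evidence that it does either has been experimental. We compute its limit as $p\to\infty$ on complete Riemannian manifolds of dimension $d\ge2$, including $\R^d$, under regularity conditions on the gradient flow of the density. The limit is an explicit function on Hartigan's cluster tree, equal to $\PP(f(X)\le f(x))^2$ for a unimodal density $f$. We deduce that the depth regions recover the density clusters and that the depths determine the density. We then prove that the depth-depth classifier, with $p$ chosen from the data, is strongly Bayes consistent for unimodal classes, with no symmetry or convexity. For multimodal classes the limiting depth-depth plot can lose information. For generic pairs of densities one more coordinate, the depth in the pooled sample, gives Bayes consistency in every dimension.
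\end{abstract}

\section{Introduction}

A depth function ranks points from the centre of a distribution outwards. The classical examples in $\R^d$ are Tukey's halfspace depth \cite{tukey} and Liu's simplicial depth \cite{liu}. The lens depth of Liu and Modarres \cite{lm} requires only a distance. It is the probability that $X_1X_2$ is the longest side of the triangle formed by $x$ and two independent observations $X_1,X_2$. For its theory beyond Euclidean data, see \cite{cfgm,gnf,kvl}.

Cholaquidis, Fraiman, Gamboa and Moreno \cite{cfgm} proposed to let the distance depend on the distribution. For a density $f$ on a $d$-dimensional Riemannian manifold and a power $p\ge1$, they take the Fermat distance
\begin{equation}\label{fermat}
\rho_p(x,y)=\inf_\gamma\int_\gamma f^{-\beta}\,ds,\qquad \beta=\frac{p-1}{d},
\end{equation}
where $\gamma$ runs over the piecewise smooth curves from $x$ to $y$. Their \emph{weighted lens depth} is
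\[
\WLD_p(x)=\WLD_p(x,f)=\PP\big(\max\{\rho_p(x,X_1),\rho_p(x,X_2)\}\le\rho_p(X_1,X_2)\big).
\]
They use it in the depth-depth method \cite{cfo,lcl}, which replaces each point by its depths in the competing classes and then classifies these vectors.

The theory of $\WLD_p$ in \cite{cfgm} concerns its estimation for fixed $p$. The reasons for using it come from experiments, there and in \cite{nguyen}: as $p$ grows, the depth regions bend around rings and moons, and the classification error can drop substantially. This raises three questions. Which sets do the depth regions approach? Does the depth determine the distribution? Can the classifier reach the Bayes risk?

For the classical depths the answers are limited. The halfspace depth has convex regions, and it does not determine the distribution \cite{nagy}. Bayes consistency is established for elliptical classes \cite{gc,lcl}, and for $\ell_p$-symmetric classes with an adapted depth \cite{dg}. The recent result \cite{grp} assumes that the Bayes rule is a function of the depths. Nonparametric results have been obtained by localizing the depth \cite{dsg,fanv}, by replacing it with a kernel density estimate \cite{pm}, or by using it to choose nearest neighbours \cite{pvb}. Those methods need less regularity than we do. They rely on a shrinking neighbourhood of $x$, and do not apply to $\WLD_p$, whose lenses are spanned by all pairs of observations.

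We answer the three questions for the \emph{regular} densities of Section \ref{basic}. On a compact manifold these contain an open dense set of smooth positive densities. \textbf{Level sets}: $\WLD_p$ converges to an explicit function on the cluster tree (Theorem \ref{limit}), from which the density clusters can be read (Corollary \ref{levels}). In the unimodal case the limit orders points as the likelihood depth of \cite{fm} does. \textbf{Identifiability}: the functions $\WLD_p$, for $p$ in any unbounded set, distinguish regular densities. They also distinguish all finite Gaussian mixtures (Theorem \ref{ident}). \textbf{Classification}: two depths give a Bayes consistent rule for unimodal classes, and three do so for generic multimodal classes, whatever the dimension (Theorems \ref{suff} and \ref{bayes}).

It is well known that power weighted path distances approach a bottleneck distance as $p\to\infty$, see \cite{md}, and \cite{chazal} for the effect of large powers on clustering. That limit does not give the depth. In a bottleneck distance the two longest sides of a triangle are always equal, so membership in the lens is decided by exponentially smaller terms. We find their sign by following the minimizing geodesics. The idea that the minimizers of \eqref{fermat} approach chains of gradient lines comes from the theory of reaction paths \cite{bmmn,zss}, and a spanning tree like ours is used for energy landscapes in \cite{cameron}. We prove the statements about geodesics that we need.

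\subsection{Outline}

Section \ref{notation} fixes the notation. Section \ref{large} gives the limit of the depth and the consistency of its estimator. Section \ref{sets} treats level sets and identifiability, and Section \ref{class} treats classification. The Appendix contains the proofs.

\section{Notation}\label{notation}

Throughout, $(M,g_1)$ is a smooth, complete, connected Riemannian manifold without boundary, of dimension $d\ge2$. Lengths and gradients refer to $g_1$, and null sets to its volume $\nu$. A \emph{density} is a $C^\infty$ probability density $f>0$ such that $\{f\ge t\}$ is compact for every $t>0$. Its law is $P$ or $P_f$, and its local maxima are its \emph{modes}. We write $\Omega_f$ for the set of $x$ such that $f(x)$ is not a critical value of $f$.

A \emph{cluster} of level $t$ is a connected component of $\{f>t\}$. Ordered by inclusion, the clusters form the cluster tree \cite{hartigan}. A non-critical point $x$ lies on the boundary of exactly one cluster of level $f(x)$, denoted by $C(x)$. A \emph{pass} is a point $s$ on the boundary of two different clusters of level $f(s)$, and we say that these clusters \emph{meet} at $s$. The merge level of two points is the continuous function
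\[
m(x,y)=\sup_\gamma\min_\gamma f,
\]
where $\gamma$ runs over the curves from $x$ to $y$.

For non-critical $y$, let $\ell_y$ be the maximal integral curve of $\nabla f$ through $y$. It contains no critical point. It splits at $y$ into an \emph{uphill} half, on which $f\ge f(y)$, and a \emph{downhill} half.

\section{Weighted lens depth for large powers}\label{large}

\subsection{Basic concepts}\label{basic}

Call a non-critical point $y$ \emph{free} if the downhill half of $\ell_y$ converges to a strict local minimum of $f$ or leaves every compact set. Call $f$ \emph{regular} if it satisfies at least one of the following conditions.

\textbf{Condition I (unimodal case).} Every non-empty set $\{f>t\}$ is connected, $f$ has finitely many critical values, and almost every point is free.

\textbf{Condition II (multimodal case).} The density has finitely many critical points, all non-degenerate. Each pass is the only critical point at its level, and the two uphill gradient lines that issue from it end at modes.

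We recall some standard facts about Condition II, see \cite{milnor,pdm}. By the Morse lemma, the Hessian at a pass has exactly one positive eigenvalue. Hence exactly two clusters meet there, and one uphill line enters each. By the stable manifold theorem, almost every point is free, and almost every point lies in the \emph{basin} of a mode, the open set that flows uphill to it. Under either condition $\nabla f\ne0$ a.e., so level sets are null and $\Omega_f$ is open and of full measure.

\begin{example}
The ring density $f(x)\propto\exp\{-(|x|^2-1)^2\}$ on $\R^d$ satisfies Condition I. So does every density with one mode and finitely many critical points, all non-degenerate. An equal mixture of two well separated Gaussians with identity covariance satisfies Condition II.
\end{example}

Under Condition II, form a graph $\mathcal T$ on the modes, with one edge for each pass, joining the ends of its two uphill lines. As the level $t$ decreases, clusters appear at modes and merge in pairs at passes. Thus two distinct modes share a cluster of level $t$ if and only if they are connected by passes higher than $t$. It follows that $\mathcal T$ is a tree.

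Suppose that the clusters $A$ and $B$ meet at $s$. Deleting the edge $s$ splits $\mathcal T$ into the side of $A$ and the side of $B$. Let $W_A$ and $W_B$ be the unions of the basins of the modes on these two sides. Up to null sets they partition $M$, and $A\subset W_A$, $B\subset W_B$. For $x\in\Omega_f$ put
\[
\cB(x)=\{B:\ B\text{ is a cluster that meets, at a pass, a cluster containing }x\}.
\]
Under Condition I there are no passes, so $\cB(x)$ is empty.

\subsection{Main result}

\begin{theorem}\label{limit}
Let $f$ be regular. For every free $x\in\Omega_f$, and so for almost every $x$, the depth $\WLD_p(x)$ converges as $p\to\infty$ to
\begin{equation}\label{formula}
\WLD_\infty(x)=\big(1-P(C(x))\big)^2-\sum_{B\in\cB(x)}P(B)\big(2P(W_B)-P(B)\big).
\end{equation}
Under Condition I the limit is $\PP(f(X)\le f(x))^2$, where $X$ has density $f$.
\end{theorem}

We use \eqref{formula} to define $\WLD_\infty$ on all of $\Omega_f$. The first term measures how high $x$ stands on its own hill. The sum is a penalty for the mass from which that hill is separated by passes.

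\subsection{Consistency of the estimator}

For an iid sample $\mathcal X_n=\{X_1,\dots,X_n\}$ from $f$, let $L_p(x,y;\mathcal X_n)$ be the minimum of $\sum_i\rho_1(x_i,x_{i+1})^p$ over the finite chains from $x$ to $y$ whose intermediate points are in $\mathcal X_n$. The estimator of \cite{cfgm} is
\[
\widehat{\WLD}_{p,n}(x)=\binom n2^{-1}\sum_{i<j}\mathbf 1\Big\{\max_{l\in\{i,j\}}L_p(x,X_l;\mathcal X_n)<L_p(X_i,X_j;\mathcal X_n)\Big\}.
\]
Hwang, Damelin and Hero \cite[Theorem 2]{hdh} proved the following. If $M$ is complete, $d\ge2$, $f$ is continuous and positive, and $p>1$, then for fixed $x,y\in M$,
\begin{equation}\label{hdh}
n^{\beta}L_p(x,y;\mathcal X_n)\to C(d,p)\,\rho_p(x,y)\quad\text{a.s.},
\end{equation}
where $C(d,p)>0$ is a constant. This gives consistency without the compactness and reach assumptions used in \cite{cfgm}. We need no rate of convergence.

\begin{proposition}\label{cons}
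For every density, every $p>1$ and every $x$, $\widehat{\WLD}_{p,n}(x)\to\WLD_p(x)$ a.s.
\end{proposition}

\section{Level sets of $\WLD_p$ and identifiability}\label{sets}

Let $f$ be regular and $x\in\Omega_f$. Let $I$ be the largest interval of positive non-critical values containing $f(x)$. The gradient flow deforms $C(x)$ into a smooth nested family of clusters $C_t$ of levels $t\in I$. Their boundaries fill a neighbourhood of $\partial C(x)$ on which $\cB$ is constant. On this neighbourhood,
\begin{equation}\label{profile}
\WLD_\infty=\varphi\circ f,\qquad \varphi(t)=(1-P(C_t))^2-\text{const}.
\end{equation}
We call $\varphi$ the \emph{profile} at $x$. It is smooth, and the coarea formula gives
\begin{equation}\label{slope}
\varphi'(t)=2\,(1-P(C_t))\,t\,v(t)>0,\qquad v(t)=\int_{\partial C_t}|\nabla f|^{-1}.
\end{equation}

\begin{corollary}\label{levels}
Let $f$ be regular.
\begin{enumerate}
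\item[(a)] For $x\in\Omega_f$, the cluster $C(x)$ is the largest connected open set that has $x$ on its boundary and on which $\WLD_\infty>\WLD_\infty(x)$ a.e.
\item[(b)] For $0<\alpha<1$, $P\big(\{\WLD_p>\alpha\}\,\triangle\,\{\WLD_\infty>\alpha\}\big)\to0$ as $p\to\infty$. Under Condition I the limiting region is, up to a null set, the set $\{f>t\}$ of probability $1-\sqrt\alpha$.
\end{enumerate}
\end{corollary}

Thus the depth determines the clusters. Equation \eqref{slope} can then be solved for $f$, starting at the modes and moving down the tree.

\begin{theorem}\label{ident}
Let $f$ and $g$ be densities such that $\WLD_p(\cdot,f)=\WLD_p(\cdot,g)$ for an unbounded set of powers $p$.
\begin{enumerate}
\item[(a)] If $f$ and $g$ are regular, then $f=g$.
\item[(b)] If $M$ is not compact and the critical sets of $f$ and $g$ are compact, then $f=g$ outside a compact set.
\end{enumerate}
\end{theorem}

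Part (b) does not require regularity. A finite Gaussian mixture on $\R^d$ is real analytic and has $\langle\nabla f(x),x\rangle<0$ for large $|x|$. Hence any two such mixtures with the same depths are equal.

\section{Classification with the depth-depth method and $\WLD_p$}\label{class}

Let $Y\in\{0,1\}$ have probabilities $\pi_0,\pi_1>0$, and let $X$ have density $f_j$ given $Y=j$. The pooled density is $f_2=\pi_0f_0+\pi_1f_1$. Write $R^*$ for the Bayes risk and $D^j_p=\WLD_p(\cdot,f_j)$ for $j=0,1,2$.

\subsection{Sufficiency of two or three depths}

If a class has several modes, points on different hills can have equal depths and unequal densities. The limiting depth-depth plot may then be unable to reach $R^*$.

\begin{example}\label{two}
Let $M=\R^d$, and let $f_0$ satisfy Condition II with exactly two modes. Let $A,B$ meet at its pass, and let $a,b,u,w$ be the $P_{f_0}$-probabilities of $A$, $B$, $W_A\setminus A$ and $W_B\setminus B$. Assume that $bu<aw$. This can be arranged by relabelling and, in case of equality, by raising $f_0$ inside $A$ while keeping its contours, and renormalizing.

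On $A$, the depth $D^0_\infty$ is a continuous increasing function of $f_0$, running from $(u+w)^2+2bu$ to $1-b^2-2bw$. On $B$ it starts from $(u+w)^2+2aw$. This number lies strictly inside the first range, because $a+b+u+w=1$. So there are points $x\in B$ and $x'\in A$ of $\Omega_{f_0}$ with equal depths and $f_0(x)<f_0(x')$.

Let $f_1$ be a spherical Gaussian whose centre is equidistant from $x$ and $x'$, chosen so that $\nabla f_0,\nabla f_1$ are linearly independent at both points. Choose priors with $\pi_0f_0(x)<\pi_1f_1(x)<\pi_0f_0(x')$. The map $(D^0_\infty,D^1_\infty)$ is a submersion at $x$ and at $x'$, with the same value, while the Bayes labels near these points are opposite. Hence the smallest risk of a rule based on $(D^0_\infty,D^1_\infty)$ exceeds $R^*$.
\end{example}

The pooled depth removes this ambiguity unless two parts of a cluster tree have profiles that agree up to an affine change of level. To exclude that case, define for $x\in\Omega_f$ with profile $\varphi$
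\[
J(x)=\Big(\frac{\varphi''}{(\varphi')^2},\frac{\varphi'''}{(\varphi')^3},\frac{\varphi^{(4)}}{(\varphi')^4}\Big)\big(f(x)\big)\in\R^3.
\]

\textbf{Condition III.} If $x,x'\in\Omega_f$ and $f(x)\ne f(x')$, then $J(x)\neq J(x')$.

\begin{theorem}\label{suff}
The pair $(f_0,f_1)$ is a.e.\ equal to a Borel function of $\mathbf D_\infty$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\mathbf D_p=(D^0_p,D^1_p)$, and $f_0,f_1$ satisfy Condition I.
\item[(b)] $\mathbf D_p=(D^0_p,D^1_p,D^2_p)$, the densities $f_0,f_1,f_2$ are regular, $f_0$ and $f_1$ satisfy Condition III, and $\nabla f_0,\nabla f_1$ are linearly independent a.e.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{generic}
Let $M$ be compact, fix the priors, and give the densities the $C^\infty$ topology. Condition II holds on an open dense set of densities. The hypotheses of Theorem \ref{suff}(b) hold on a dense $G_\delta$ set of pairs $(f_0,f_1)$.
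\end{proposition}

\subsection{A Bayes consistent rule}

Take $2n$ iid copies of $(X,Y)$. Let $q\in\{2,3\}$ be the dimension of $\mathbf D_p$, and divide $[0,1]^q$ into $\lceil n^{1/4}\rceil^q$ congruent cubes.
\begin{enumerate}
\item For $p=2,\dots,n$, use the first $n$ observations to form the vector $\widehat{\mathbf D}_{p,n}$ of empirical depths. (A sample with fewer than two points gives depth $0$.)
\item Map the other $n$ observations into $[0,1]^q$ by $\widehat{\mathbf D}_{p,n}$, and label each cube by majority vote.
\item Keep a value of $p$ whose rule makes the fewest errors on these $n$ observations.
\end{enumerate}
Let $R_n$ be the error probability of the resulting rule, given the data.

\begin{theorem}\label{bayes}
In both cases of Theorem \ref{suff}, $R_n\to R^*$ almost surely.
\end{theorem}

\section{Concluding remarks}

For large powers, the weighted lens depth orders the data along the cluster tree. This explains the level sets observed in \cite{cfgm}. It also shows that two or three depths, computed from shortest paths through the sample, can carry all the information relevant to classification. For multimodal classes, Example \ref{two} and Theorem \ref{suff} suggest adding the pooled depth to the plot.

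Our results concern unbounded sets of powers. We do not know whether a single $p>1$ determines a regular density, or whether regularity can be dropped from Theorem \ref{ident}(a). Example \ref{two} concerns only the limiting plot, and we have obtained no rate in Theorem \ref{bayes}.

\section*{Appendix}

Since $f$ is bounded, the metric $f^{-2\beta}g_1$ is complete. The infimum in \eqref{fermat} is therefore attained by a smooth geodesic, which we call a \emph{minimizer}. Every subarc of a minimizer is a minimizer. Lemmas \ref{scale}--\ref{climb} hold for every density.

\begin{lemma}\label{scale}
Let $p_k\to\infty$, $y_k\to y$ and $z_k\to z$. Put $\beta_k=(p_k-1)/d$, and let $\gamma_k$ be a minimizer from $y_k$ to $z_k$ for the power $p_k$. Then
\[
\limsup_k\rho_{p_k}(y_k,z_k)^{1/\beta_k}\le\frac1{m(y,z)},\qquad \liminf_k\min_{\gamma_k}f\ge m(y,z).
\]
If $y\ne z$, then $\rho_{p_k}(y_k,z_k)^{1/\beta_k}\to1/m(y,z)$.
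\end{lemma}

\begin{proof}
Let $0<t_1<t_2<t_3<m(y,z)$. Fix a curve from $y$ to $z$ in $\{f>t_3\}$ and extend it by short segments. For large $k$ this gives $\rho_{p_k}(y_k,z_k)\le Kt_3^{-\beta_k}$ with $K$ fixed, which proves the first bound.

The compact set $\{f\ge t_2\}$ is at distance at least some $\delta>0$ from $\{f\le t_1\}$. If $\gamma_k$ reached the latter set, it would cost at least $\delta t_2^{-\beta_k}$. This is impossible for large $k$, which proves the second bound. In particular, the $\gamma_k$ lie in a fixed compact set.

Finally, let $y\ne z$ and $\epsilon>0$. For large $k$, $\gamma_k$ contains a point where $f<m(y,z)+\epsilon$, and its length is bounded below. By uniform continuity, it has an arc of some fixed positive length on which $f<m(y,z)+2\epsilon$. This gives the matching lower bound.
\end{proof}

A \emph{limit path} from $y$ to $z$ is a Hausdorff limit $\Gamma$ of curves $\gamma_k$ as in Lemma \ref{scale}. Every such sequence has a convergent subsequence. The set $\Gamma$ is compact and connected, and
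\begin{equation}\label{above}
\Gamma\subset\{f\ge m(y,z)\}.
\end{equation}

\begin{lemma}\label{paths}
Let $y,z\in M$.
\begin{enumerate}
\item[(a)] A limit path from $y$ to $z$ contains no strict local minimum of $f$, except possibly $y$ or $z$.
\item[(b)] If $y$ is non-critical and $z\notin\ell_y$, every limit path from $y$ to $z$ contains one of the two halves of $\ell_y$.
\item[(c)] Suppose that $w\ne y$ belongs to every limit path from $y$ to $z$, and that $f(w)>m(y,w)$. Then $\rho_p(z,y)-\rho_p(z,w)$ is positive for large $p$, and its $\beta$-th root tends to $1/m(y,w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $\Gamma$ contains such a minimum $w\neq y,z$. Take a small closed ball $U$ centred at $w$, avoiding $y$ and $z$, with $\min_{\partial U}f>f(w)$. Subarcs of the $\gamma_k$ give a limit path that contains $w$ and joins two points $a,b\in\partial U$. As $d\ge2$, the sphere $\partial U$ is connected, so $m(a,b)>f(w)$. This contradicts \eqref{above}.

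(b) Parametrize $\gamma_k$ by $g_1$-arclength on $[0,l_k]$. Along a subsequence, $l_k\to l\in(0,\infty]$ and $\gamma_k\to\gamma$ locally uniformly on $[0,l)$. Let $\tau\in(0,l]$ be the first time at which $\gamma$ meets a critical point, with $\tau=l$ if there is none. The unit tangent $T=\gamma_k'$ satisfies the geodesic equation
\[
\nabla_TT=-\beta_k\big(\nabla\log f-\langle\nabla\log f,T\rangle T\big).
\]
Put $N=\nabla f/|\nabla f|$ and $c_k=\langle T,N\rangle$. On $[0,\tau']$, where $\tau'<\tau$, we have for large $k$
\[
c_k'=\langle T,\nabla_TN\rangle-\beta_k|\nabla\log f|(1-c_k^2)\le K-\kappa\beta_k(1-c_k^2),
\]
with $K,\kappa>0$ independent of $k$. Fix $\epsilon\in(0,1)$. For large $k$, $c_k'\le-\kappa\beta_k\epsilon/2$ whenever $|c_k|\le1-\epsilon$. So once $c_k\le1-\epsilon$, it falls to $-1+\epsilon$ or below within time $O(1/\beta_k)$, and stays there until $\tau'$.

Let $t_k$ be the first time at which $\langle T,\nabla f\rangle\le0$, with $t_k=l_k$ if there is none. We may assume that $t_k\to t^*\in[0,\infty]$. By the preceding paragraph, $c_k(t)\to1$ for $t<\min(t^*,\tau)$, and $c_k(t)\to-1$ for $t^*<t<\tau$. Since $|T\mp N|^2=2(1\mp c_k)$, the limit solves $\gamma'=N(\gamma)$ on the first interval and $\gamma'=-N(\gamma)$ on the second. Thus $\gamma$ moves along $\ell_y$ at unit speed, first uphill and then downhill, where either phase may be empty.

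If $\tau<\infty$, then $\gamma(\tau-)$ is critical or equals $z$, so it is not in $\ell_y$. Whether or not $\tau$ is finite, the last phase therefore runs to an end of $\ell_y$. Hence $\gamma$ covers one of the two halves.

(c) Let $p_k\to\infty$, and take minimizers from $y$ to $z$. Along a subsequence they contain points $w_k\to w$. Since $\rho_{p_k}(z,y)=\rho_{p_k}(z,w_k)+\rho_{p_k}(w_k,y)$,
\[
\big|\rho_{p_k}(z,y)-\rho_{p_k}(z,w)-\rho_{p_k}(w_k,y)\big|\le\rho_{p_k}(w_k,w).
\]
By Lemma \ref{scale}, $\rho_{p_k}(w_k,y)^{1/\beta_k}\to1/m(y,w)$. The $\beta_k$-th root of the right side has upper limit at most $1/f(w)$, which is smaller. As the sequence $p_k$ was arbitrary, the claim follows.
\end{proof}

\begin{lemma}\label{climb}
Let $y$ be free, and let $z\notin\ell_y$ not be a strict local minimum. Every limit path from $y$ to $z$ contains the uphill half of $\ell_y$. For each $x\in C(y)$, $\rho_p(z,x)<\rho_p(z,y)$ for all large $p$.
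\end{lemma}

\begin{proof}
A limit path is compact, so by Lemma \ref{paths}(a) it cannot contain the downhill half. By Lemma \ref{paths}(b) it contains the uphill half. Take $w\neq y$ on that half. Then $w\in C(y)$ and $m(y,w)=f(y)<m(w,x)\le f(w)$. By Lemmas \ref{paths}(c) and \ref{scale}, $\rho_p(z,y)-\rho_p(z,w)>\rho_p(w,x)$ for large $p$. Now apply the triangle inequality.
\end{proof}

\begin{lemma}\label{side}
Assume Condition II, and let the clusters $A,B$ meet at a pass. If $z\in W_A$ is free, $x\in A$ and $y\in B$, then $\rho_p(z,x)<\rho_p(z,y)$ for all large $p$.
\end{lemma}

\begin{proof}
We first show that a limit path $\Gamma=\lim\gamma_k$ between modes $a$ and $b$ contains every vertex of the path from $a$ to $b$ in $\mathcal T$. We use induction on the number of edges, the case of no edges being trivial.

Let $s$ be the lowest pass on the tree path. Let $a'$ and $b'$ be its ends, on the sides of $a$ and $b$ respectively. The other passes on the path are higher. So $a,a'$ lie in one of the clusters that meet at $s$, and $b,b'$ lie in the other. Hence $m(a,b)=f(s)$ and $\Gamma\subset F=\{f\ge f(s)\}$. Every point of level $f(s)$ other than $s$ is non-critical. The closures of the clusters of that level therefore partition $F\setminus\{s\}$ into relatively open sets, and a connected subset of $F\setminus\{s\}$ intersects at most one of these clusters. In particular $s\in\Gamma$.

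Take a small closed ball $U$ centred at $s$, such that $s$ is the only critical point with value in $f(U)$. A point of $(U\cap F)\setminus\{s\}$ cannot flow uphill to $s$. By the Hartman--Grobman theorem, its uphill line leaves a fixed neighbourhood of $s$ close to one of the two lines issuing from $s$. Basins are open, so for small $U$ this uphill line ends at $a'$ or $b'$.

Consider the part of $\gamma_k$ after its last visit to $U$. Along a subsequence it converges to a limit path $\Gamma'\subset\Gamma$ from a point $e\in\partial U\cap F$ to $b$, and $\Gamma'$ avoids the interior of $U$. By Lemma \ref{paths}(b), $\Gamma'$ contains a half of $\ell_e$. If this were the downhill half, it would stay in $F$ and converge to a critical point with value in $[f(s),f(e)]$. That point would be $s$, which is not in $\Gamma'$. So $\Gamma'$ contains the uphill half, and with it $a'$ or $b'$. As $\Gamma'$ is a connected subset of $F\setminus\{s\}$ containing $b$, it contains $b'$.

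Thus $\Gamma$ contains a limit path from $b'$ to $b$. Reversing the curves, it also contains one from $a$ to $a'$. The induction hypothesis applies to both, which proves the claim.

Now let $s$ be the pass in the statement, with ends $a\in A$ and $b\in B$. Let $\mu$ be the mode whose basin contains $z$. By Lemma \ref{climb}, every limit path from $z$ to $b$ contains $\mu$, and hence a limit path from $\mu$ to $b$. Since $\mu$ is on the side of $A$, that limit path contains $a$. Lemma \ref{paths}(c) gives
\[
\big(\rho_p(z,b)-\rho_p(z,a)\big)^{1/\beta}\to1/f(s).
\]
Both $m(x,a)$ and $m(y,b)$ exceed $f(s)$. By Lemma \ref{scale}, the difference above exceeds $\rho_p(x,a)+\rho_p(y,b)$ for large $p$. The triangle inequality completes the proof.
\end{proof}

\textit{Proof of Theorem \ref{limit}}

Fix a free $x\in\Omega_f$. For almost every $(y,z)$, both points are free and in $\Omega_f$, $f(y)\neq f(x)$, and $z\notin\ell_x\cup\ell_y$. Under Condition II we may also assume that both lie in basins. Exactly one of the following holds:
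\[
y\in C(x);\qquad x\in C(y);\qquad y\in B\text{ for a unique }B\in\cB(x).
\]
Under Condition I this is immediate. Under Condition II, put $t=m(x,y)$. By \eqref{above}, $x$ and $y$ lie in one component of $\{f\ge t\}$, but they do not lie in one cluster of level $t$. If there is no pass of level $t$, that component is the closure of a cluster. One of the two points is then on its boundary, which gives the first or second case. If there is such a pass, then $f(x),f(y)>t$ and we are in the third case. The cases are exclusive and $B$ is unique, because each possibility forces a different value of $t$.

By Lemmas \ref{climb} and \ref{side}, $\rho_p(z,x)>\rho_p(z,y)$ for large $p$ if $(y,z)$ belongs to
\[
E=\big(C(x)\times M\big)\cup\bigcup_{B\in\cB(x)}(B\times W_B),
\]
and otherwise $\rho_p(z,x)<\rho_p(z,y)$ for large $p$. By dominated convergence,
\[
1-\WLD_p(x)\to\PP\big((X_1,X_2)\in E\text{ or }(X_2,X_1)\in E\big).
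\]
Up to a null set, the last event is the union of the events
\[
E_0=\{\text{some }X_i\in C(x)\},\qquad E_B=\{X_1,X_2\in W_B\text{ and some }X_i\in B\},\quad B\in\cB(x).
\]
These events are disjoint. Indeed, let $B$ meet $A\ni x$ at a pass. Then $A$ is disjoint from $W_B$, while it contains $C(x)$ and every member of $\cB(x)$ of higher level than $B$. Finally,
\[
\PP(E_0)=1-(1-P(C(x)))^2,\qquad \PP(E_B)=P(W_B)^2-(P(W_B)-P(B))^2,
\]
which gives \eqref{formula}. \QEDB

\textit{Proof of Proposition \ref{cons}}

Removing its two endpoints from the sample does not change $L_p$. By Fubini's theorem, \eqref{hdh} therefore holds for the pairs $(x,X_1)$, $(x,X_2)$ and $(X_1,X_2)$. Spheres of $\rho_p$ are null, so a.s.\ $\rho_p(x,X_i)\ne\rho_p(X_1,X_2)$ for $i=1,2$. Hence the indicator $I_n$ of the pair $(1,2)$ in the estimator converges a.s.\ to an indicator $I$ with mean $\WLD_p(x)$.

Let $\mathcal E_n$ be the $\sigma$-field of events invariant under permutations of $X_1,\dots,X_n$. These $\sigma$-fields decrease, and $\widehat{\WLD}_{p,n}(x)=\EE(I_n\mid\mathcal E_n)$. For a uniformly bounded sequence $I_n\to I$ a.s., one has $\EE(I_n\mid\mathcal E_n)\to\EE(I\mid\bigcap_n\mathcal E_n)$ a.s.\ \cite[Theorem 2]{bd}. By the Hewitt--Savage law, the limit is $\EE I$. \QEDB

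\textit{Proof of Corollary \ref{levels}}

(a) If $A$ and $B$ meet at a pass, then $P(W_A)+P(W_B)=1$ gives
\begin{equation}\label{step}
(1-P(A))^2-P(B)\big(2P(W_B)-P(B)\big)=(1-P(A\cup B))^2+2P(B)P(W_A\setminus A).
\end{equation}
Let $y\in C(x)\cap\Omega_f$. Then $\cB(y)$ consists of $\cB(x)$ and of clusters $B_1,\dots,B_r$ of decreasing levels above $f(x)$. If $B_j$ meets $A_j\ni y$, we have
\[
C(y)\subset A_1,\qquad A_j\cup B_j\subset A_{j+1},\qquad A_r\cup B_r\subset C(x).
\]
Put $S=A_r\cup B_r$, or $S=C(y)$ if $r=0$. Applying \eqref{step} successively,
\[
\WLD_\infty(y)-\WLD_\infty(x)\ge(1-P(S))^2-(1-P(C(x)))^2.
\]
This is positive, because $S$ misses the points of $C(x)$ near $x$. So $C(x)$ has the stated property.

By \eqref{profile} and \eqref{slope}, $\WLD_\infty<\WLD_\infty(x)$ just outside the closure of $C(x)$. Any connected open set with the stated property must therefore intersect $C(x)$ and avoid $\partial C(x)$. It is thus contained in $C(x)$.

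(b) By \eqref{profile} and \eqref{slope}, the level sets of $\WLD_\infty$ are null. Apply Theorem \ref{limit} and dominated convergence. \QEDB

\textit{Proof of Theorem \ref{ident}}

(a) The two limit depths agree a.e., and by continuity they agree on the dense open set $\Omega=\Omega_f\cap\Omega_g$. By Corollary \ref{levels}(a), for $x\in\Omega$ the cluster $C(x)$ is the same for $f$ and for $g$. In particular both densities are constant on $\partial C(x)$.

Let $t_0>\dots>t_r$ be the critical values of $f$, and put $t_{r+1}=0$. We show by induction that $f=g$ on $\{f>t_i\}$. For $i=0$ this set is empty. Assume the claim for $i$. Take a family $C_t$, $t_{i+1}<t<t_i$, of clusters of $f$ as in \eqref{profile}, and consider the smooth function
\[
\Delta(t)=(1-P_f(C_t))^2-(1-P_g(C_t))^2.
\]
Suppose that $\partial C_t$ contains a point of $\Omega$. Near that point, the sums in \eqref{formula} are constant for both densities, so $\Delta$ is constant near $t$. Such $t$ are dense, and hence $\Delta$ is constant.

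As $t\uparrow t_i$, $C_t$ decreases to a subset of $\{f\ge t_i\}$, where $f=g$ a.e. So $\Delta=0$, that is, $P_f(C_t)=P_g(C_t)$. Differentiation gives
\[
\int_{\partial C_t}(f-g)\,|\nabla f|^{-1}=0.
\]
When $\partial C_t$ intersects $\Omega$, $f-g$ is constant on it, and so vanishes there. By continuity $f=g$ on $\{f>t_{i+1}\}$.

(b) Let $t_*>0$ be the smallest critical value of $f$. Every point with $f<t_*$ is free, because a half-line that stays in a compact set accumulates at a critical point. For $t<t_*$ the set $\{f>t\}$ is connected, because the gradient flow pushes any curve joining two of its points into it.

Fix $x$ with $f(x)<t_*$. If $f(y)>f(x)$ then $y\in C(x)$, and if $f(y)<f(x)$ then $x\in C(y)$. In both cases the lower point is free. Lemma \ref{climb} and dominated convergence give
\[
\WLD_p(x,f)\to F(f(x))^2,\qquad F(t)=P_f(f\le t).
\]
The same holds for $g$, with $G(t)=P_g(g\le t)$. Near $0$, both $F$ and $G$ are continuous and strictly increasing, and they vanish at $0$. So outside a compact set, $g=\chi\circ f$ with $\chi=G^{-1}\circ F$. For small $t$ we have $\{f\le t\}=\{g\le\chi(t)\}$, and therefore
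\[
\int_{\{f\le t\}}(\chi(f)-f)\,d\nu=G(\chi(t))-F(t)=0.
\]
Thus $\chi(t)-t$ cannot keep a strict sign on any interval near $0$. By continuity, $\chi(t)=t$ for small $t$. \QEDB

\textit{Proof of Theorem \ref{suff}}

(a) The function $t\mapsto P_{f_j}(f_j\le t)^2$ is strictly increasing on the range of $f_j$, so it can be inverted.

(b) The argument is a local form of Pexider's functional equation. Cover $\Omega_{f_0}\cap\Omega_{f_1}\cap\Omega_{f_2}$ by countably many open sets $O_i$ on which $D^j_\infty=\varphi_{ij}\circ f_j$ for $j=0,1,2$, as in \eqref{profile}. Fix $i$ and $i'$, and define
\[
\alpha_j=\varphi_{i'j}^{-1}\circ\varphi_{ij},\qquad H(a,b)=\alpha_2(\pi_0a+\pi_1b)-\pi_0\alpha_0(a)-\pi_1\alpha_1(b).
\]
By \eqref{slope}, these are smooth functions on open, possibly empty, domains. If $x\in O_i$, $x'\in O_{i'}$ and $\mathbf D_\infty(x)=\mathbf D_\infty(x')$, then $f_j(x')=\alpha_j(f_j(x))$ for each $j$. Since $f_2=\pi_0f_0+\pi_1f_1$, it follows that $H(f_0(x),f_1(x))=0$.

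At a zero of $H$ of finite order, some derivative of $H$ (possibly $H$ itself) vanishes and has non-zero gradient. These zeros therefore lie on countably many smooth curves. As $(f_0,f_1)$ is a submersion a.e., their preimage is null. Remove these preimages, for all $i,i'$, from $\bigcup_iO_i$. This leaves a set $\Omega'$ of full measure.

Suppose that $x\in\Omega'$, with $x'$ as above. Then all derivatives of $H$ vanish at $(a,b)=(f_0(x),f_1(x))$. For $k\ge2$, the derivative $\partial_a^{k-1}\partial_bH$ gives $\alpha_2^{(k)}(\pi_0a+\pi_1b)=0$. The derivatives $\partial_a^kH$ and $\partial_b^kH$ then give $\alpha_0^{(k)}(a)=\alpha_1^{(k)}(b)=0$. By the chain rule,
\[
\varphi_{ij}^{(k)}(f_j(x))=\varphi_{i'j}^{(k)}(f_j(x'))\,\alpha_j'(f_j(x))^k,\qquad j=0,1,\quad k\ge1.
\]
So $J(x)=J(x')$ for both $f_0$ and $f_1$. Condition III gives $f_j(x)=f_j(x')$ for $j=0,1$.

Hence $(f_0,f_1)=\Psi\circ\mathbf D_\infty$ on $\Omega'$ for some function $\Psi$. For compact $K\subset\Omega'$, $\Psi$ is continuous on the compact set $\mathbf D_\infty(K)$. Countably many such $K$ cover almost all of $M$, so $\Psi$ can be taken to be Borel. \QEDB

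\textit{Proof of Proposition \ref{generic}}

\emph{Condition II.} Let $\mathcal M$ be the set of Morse densities with distinct critical values such that, at every critical point whose Hessian has exactly one positive eigenvalue, both uphill lines end at modes. This set is open, since critical points and compact pieces of these lines vary continuously, and modes attract.

Morse densities with distinct critical values are dense. Suppose that one of the lines in question does not end at a mode, and fix a short arc of it. The basins are dense, so we can join the beginning of the arc to a gradient line that ends at a mode, by a curve $\sigma$ that is $C^\infty$-close to the arc. Add to $f$ a function that vanishes on $\sigma$ and whose gradient along $\sigma$ cancels the normal component of $\nabla f$. This function can be taken $C^\infty$-small and supported in a fixed thin tube around the middle of the arc, away from the other lines. Then $\sigma$ becomes a gradient line. Finitely many such changes and a normalization give an element of $\mathcal M$. So $\mathcal M$ is dense.

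\emph{Condition III.} Let $K_k(f)$ be the compact set of pairs $(x,x')$ such that $f(x)$ and $f(x')$ are at distance at least $1/k$ from each other and from the critical values. Let $\mathcal M_k$ consist of the $f\in\mathcal M$ with $J(x)\ne J(x')$ on $K_k(f)$. The derivatives of $P(C_t)$ in $t$ are integrals over $\partial C_t$ of expressions in $f$ and its derivatives. So $J$ is jointly continuous in $(x,f)$ away from the critical levels, and $\mathcal M_k$ is open.

To prove that it is dense, fix $f\in\mathcal M$. For $\lambda\in\R^r$ put
\[
f_\lambda=u_\lambda\circ f,\qquad u_\lambda(t)=t+\sum_{i=1}^r\lambda_i\chi_i(t),\qquad \int_M\chi_i(f)\,d\nu=0.
\]
For small $\lambda$, $f_\lambda$ belongs to $\mathcal M$ and has the same clusters as $f$, and $K_k(f_\lambda)\subset K_{2k}(f)$. Keeping the $C_t$ and $v$ of $f$, we obtain from \eqref{slope} that its profiles satisfy
\begin{equation}\label{pert}
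\varphi_\lambda'(u_\lambda(t))=2\,(1-P_{f_\lambda}(C_t))\,u_\lambda(t)\,v(t)/u_\lambda'(t).
\end{equation}

Fix $(x,x')\in K_{2k}(f)$ and $j\in\{2,3,4\}$, and put $a=f(x)$. Choose a smooth $\chi$ that equals $(t-a)^j$ near $a$, vanishes near $f(x')$, and is such that $\chi(f)$ has integral zero over each of $M$, $C(x)$ and $C(x')$. The three integral constraints can be met by a correction supported away from $a$ and $f(x')$. Indeed, the integrals of such corrections form a linear subspace of $\R^3$. This subspace is closed, and level sets are null, so it contains the integrals of every smooth $\chi$.

The perturbation $f+\epsilon\chi(f)$ does not change $J(x')$. By \eqref{pert}, the profile at $x$ becomes
\[
\varphi_\epsilon'(t)=\varphi'(t)-\epsilon j\varphi'(a)(t-a)^{j-1}+O(|t-a|^j).
\]
The three choices of $j$ therefore act on $J(x)-J(x')$ through an invertible triangular matrix. By compactness, finitely many functions $\chi_i$ make $\lambda\mapsto J_\lambda(x)-J_\lambda(x')$ a submersion for all small $\lambda$ and all $(x,x')$ near $K_{2k}(f)$.

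Locally, this difference depends on $(x,x')$ only through the two numbers $f(x)$ and $f(x')$. In these variables and $\lambda$, its zeros form a manifold of dimension $r+2-3=r-1$. Their projection to $\R^r$ is null. Hence $f_\lambda\in\mathcal M_k$ for almost every small $\lambda$. Condition III holds on $\bigcap_k\mathcal M_k$.

\emph{Pairs.} The three maps $(f_0,f_1)\mapsto f_j$ are continuous and open, so the preimages of $\mathcal M$ and $\mathcal M_k$ are open and dense. Consider the pairs whose gradients are dependent only on a set of volume less than $1/k$. They form an open set, because that volume is upper semicontinuous. They are dense by Thom's transversality theorem, since the $2\times d$ matrices of rank below $2$ form submanifolds of positive codimension. Baire's theorem completes the proof. \QEDB

\textit{Proof of Theorem \ref{bayes}}

Given the first $n$ observations, our rule minimizes the empirical error over a class of at most $n2^{\lceil n^{1/4}\rceil^3}=e^{o(n)}$ rules. By Hoeffding's inequality, a union bound and the Borel--Cantelli lemma, $R_n$ exceeds the smallest risk in this class by $o(1)$ a.s.

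Let $\eta=\pi_1f_1/f_2$ and $\epsilon>0$. By Theorem \ref{suff}, there is a continuous function $h$ on $[0,1]^q$ such that
\[
\int_M|\eta-h(\mathbf D_\infty)|\,f_2\,d\nu<\epsilon.
\]
By Theorem \ref{limit}, the same inequality holds with $\mathbf D_p$ for some fixed integer $p\ge2$. By Proposition \ref{cons} and Fubini's theorem, almost surely $\widehat{\mathbf D}_{p,n}\to\mathbf D_p$ a.e. The cubes shrink, so almost surely, for large $n$, the inequality still holds with $\mathbf D_p$ replaced by the centre of the cube containing $\widehat{\mathbf D}_{p,n}$.

Give the label $1$ to those cubes at whose centre $h>1/2$. This rule belongs to our class when $n\ge p$. The excess risk of a plug-in rule is at most twice the $L^1$ error of its regression function \cite[Theorem 2.2]{dgl}, so its risk is at most $R^*+2\epsilon$. Hence $\limsup_nR_n\le R^*+2\epsilon$ a.s., for every $\epsilon>0$. \QEDB

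\end{document}
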